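# Distributed optimization with arbitrary velocity sets and nonuniform position constraints: the exact convergence order of each agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how fast agents with arbitrary velocity sets and private convex regions can reach the minimizer of a team objective when they exchange only positions. Let $\omega_i(\delta)$ be the radius of the largest ball about the origin in the convex hull of agent $i$'s admissible steps of length at most $\delta$, and let $q_i=\limsup_{\delta\downarrow0}\ln\omega_i(\delta)/\ln\delta$. For smooth strongly convex problems, the best convergence order of agent $i$ that is robust to vanishing gradient errors is shown to be exactly $1/(q_i-1)$. No centralized algorithm exceeds it, whatever the velocity set. When every $\omega_i$ is positive, a deterministic algorithm using one relative measurement per agent attains the optimal team order on jointly strongly connected balanced graphs. A second algorithm gives every agent its own optimal order simultaneously, even when some teammates can never stop. Neither algorithm needs the velocity sets of other agents. Examples show that every order in $[0,\infty]$ occurs.

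## I. Introduction

In distributed optimization, a group of agents seeks the minimizer of a sum of private functions through local interaction. Article [4] treated convex constraints by projections. Articles [5]–[7] used integral feedback to remove the bias of the local gradients. Geometric rates under set constraints were obtained in [8], [9]. In all these works the decision variable can be moved freely in any direction.

For a vehicle, the decision variable is a position, and its increments lie in a set that need not be convex. Lin, Ren and Gao [2] solved the consensus problem for such sets with a radial scaling operator. Lin, Ren, Yang and Gui [1] extended this approach to optimization with nonuniform position constraints and stepsizes, and [3] studied single integrators with nonconvex input sets. In [1], [2], however, each velocity set contains a ball about the origin. Since the velocities vanish, the constraint eventually becomes inactive. Agents with forbidden directions were left for future work in [2]. Moreover, [1] gives no convergence rate, and it enforces the position constraints by a projection in the dynamics, whose displacement need not be admissible. This leaves open what a velocity constraint costs when it stays active at every scale, and whether one agent's constraint slows down the others.

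This note answers both questions. We attach to each velocity set an index $q_i\in[1,\infty]$ and prove that the optimal robust convergence order of agent $i$ is $1/(q_i-1)$. First, we construct maneuvers that respect both constraints exactly. Second, we combine them with a target recursion that tolerates arbitrarily slowly vanishing errors, and obtain the optimal team order (Theorem 1). Third, we prove a matching lower bound for each individual velocity set (Theorem 2). Finally, we show that all agents can attain their individual limits at once (Theorem 3). In particular, an agent satisfying the assumption of [1] can converge faster than every power of time while all its teammates move at constant speed forever. To the best of our knowledge, no earlier result gives the optimal rate as a function of the velocity sets.

Several tools are borrowed. The rounding rule is the greedy rule of chairman assignment and error diffusion [10], [11]. The target recursion combines the private integrator of [6], [7] with Robinson's normal map [12], and its Lyapunov functions are of the type used for dual averaging [13]. Communication by motion appears in [14], and flooding of single bits is standard in beeping networks [15].

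## II. Preliminaries

Let $\mathcal G$ be a directed graph on $\{1,\dots,n\}$. The weight $a_{ij}$ is positive if $j$ belongs to the neighbor set $\mathcal N_i$ of $i$, and is zero otherwise. The Laplacian is defined by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The graph is balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case $\mathbf 1^TL=0$ and $x^TLx=\frac12\sum_{i,j}a_{ij}\|x_i-x_j\|^2$.

Vectors $x_i\in\mathbb R^m$ are stacked into $x$, their mean is $\bar x$, and $n\times n$ matrices act blockwise. Put $J=I-\mathbf 1\mathbf 1^T/n$. We write $B(x,\rho)$ for a closed ball and $P_Y$ for the projection onto $Y$. The letters $c,C$ denote positive constants that may depend on the problem and the trajectory, but not on time.

**Lemma 1** [16]. Let $Y\ne\emptyset$ be compact and convex, and let $\Phi_Y(y)=\max_{x\in Y}(y^Tx-\frac12\|x\|^2)$. Then $\Phi_Y$ is convex and its gradient is $P_Y$, which is $1$-Lipschitz. For $\xi\in Y$ and $x=P_Y(y)$,
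$$\Phi_Y(y)-y^T\xi+\tfrac12\|\xi\|^2=\tfrac12\|x-\xi\|^2+(y-x)^T(x-\xi),\tag{1}$$
and the last term is nonnegative.

**Lemma 2** [17]. If $\Lambda=\{\lambda\ge0: A\lambda=g\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(\lambda,\Lambda)\le C\|A\lambda-g\|$ for all $\lambda\ge0$.

**Lemma 3.** Let $W\subseteq B(0,\delta)\subset\mathbb R^m$ and $w\in\operatorname{conv}W$. There are $w(1),w(2),\ldots\in W$ with $\|w(1)+\dots+w(k)-kw\|\le2m\delta$ for all $k$.

**Proof:** By Carathéodory's theorem, $w$ is a convex combination $\sum_{l=0}^m\lambda_lw_l$ with $w_l\in W$. Let $d_l(k)$ be $k\lambda_l$ minus the number of uses of $w_l$ in the first $k$ steps. At step $k+1$, use an index that maximizes $d_l(k)+\lambda_l$. These numbers sum to $1$, so the largest is positive. By induction, $d_l(k)>-1$ and $\sum_ld_l(k)=0$. Hence $\sum_l|d_l(k)|\le2m$. The error equals $-\sum_ld_l(k)w_l$. ∎

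**Lemma 4.** Let $\kappa:[0,\infty)\to[0,\infty)$ be nondecreasing, and positive on $(0,\infty)$. Let $\lambda_t>0$, $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$. If $U_t\ge0$ and $U_{t+1}\le U_t-\lambda_t[\kappa(U_t)-o(1)]$, then $U_t\to0$.

**Proof:** Fix $\epsilon>0$. For large $t$, the sequence falls by at least $\lambda_t\kappa(\epsilon)/2$ whenever $U_t\ge\epsilon$, and never rises by more than $\epsilon$. It therefore enters $[0,\epsilon)$ and stays below $2\epsilon$ afterwards. ∎

## III. Model

As in [1], agent $i$ has the dynamics
$$r_i(k+1)=r_i(k)+v_i(k)T,\qquad v_i(k+1)=u_i(k),\tag{2}$$
where $r_i,v_i,u_i\in\mathbb R^m$ are its position, velocity and input, and $T$ is the sampling period. We require
$$v_i(k)\in V_i,\qquad r_i(k)\in H_i\qquad\text{for all }k\ge1.\tag{3}$$
Only agent $i$ knows $V_i$ and $H_i$. The set $V_i$ is an arbitrary subset of $\mathbb R^m$. There is no projection in (2), so the agent must stay in $H_i$ by its own choice of velocities.

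Let $W_i(\delta)=\{Tv: v\in V_i,\ \|Tv\|\le\delta\}$ and, with $\sup\emptyset=-\infty$,
$$\omega_i(\delta)=\max\Big\{0,\ \inf_{\|e\|=1}\ \sup_{w\in W_i(\delta)}e^Tw\Big\}.$$
This is the progress per step that steps of length at most $\delta$ allow in the worst direction. The function $\omega_i$ is nondecreasing and $\omega_i(\delta)\le\delta$. By separation, every vector of norm less than $\omega_i(\delta)$ belongs to $\operatorname{conv}W_i(\delta)$. Define
$$q_i=\limsup_{\delta\downarrow0}\frac{\ln\omega_i(\delta)}{\ln\delta}\in[1,\infty],\qquad\gamma_i=\frac1{q_i-1}\in[0,\infty].\tag{4}$$
Let $\underline\delta_i=\inf\{\delta:\omega_i(\delta)>0\}$. Agent $i$ is called *agile* if $\underline\delta_i=0$. If it is not agile, then $q_i=\infty$ and $\gamma_i=0$.

**Assumption 1.** Each $H_i$ is compact and convex, and $H=\bigcap_iH_i$ has an interior point. The point $r_i^\circ=r_i(0)+v_i(0)T$ satisfies $B(r_i^\circ,\rho_i)\subseteq H_i$ for some $\rho_i>0$ with $\omega_i(\rho_i/(128m))>0$.

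The last condition gives the agent room to turn around. For an agile agent, it only says that $r_i^\circ$ is an interior point of $H_i$. We write $D_i\ge2\rho_i$ for the diameter of $H_i$.

**Assumption 2.** The nonzero weights of the graphs $\mathcal G(k)$ lie in a compact subset of $(0,\infty)$. For some $\eta$, the union of any $\eta$ consecutive graphs is strongly connected.

## IV. Problem Formulation and Algorithm

The team problem is
$$\text{minimize }f(x)=\frac1n\sum_{i=1}^nf_i(x)\quad\text{subject to }x\in H,\tag{5}$$
where each $f_i:\mathbb R^m\to\mathbb R$ is convex. Its solution set is denoted by $X$. Agent $i$ accesses $f_i$ only through subgradients, and a subgradient obtained at time $k$ carries an additive error $\nu_i(k)$. Rates are studied for the following class, which contains the numerical example of [1].

**Assumption 3.** Each $f_i$ has a locally Lipschitz gradient, and $f$ is strongly convex. Each $H_i$ is given by finitely many inequalities $F_{il}(x)\le0$, where the $F_{il}$ are convex with locally Lipschitz gradients. Some point $x^s$ satisfies $F_{il}(x^s)<0$ for all $i,l$.

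Under this assumption $X$ is a single point $x^*$, at which any of the constraints may be active.

**Definition 1.** An algorithm gives agent $i$ *order* $\gamma\in[0,\infty]$ if, under Assumption 3 and for all $0<b'<b<\gamma$,
$$\max_j\|\nu_j(k)\|=O(k^{-b})\quad\Longrightarrow\quad\|r_i(k)-x^*\|=O(k^{-b'}).\tag{6}$$
For a randomized algorithm, the conclusion is required almost surely.

Thus the position is essentially as accurate as the data, up to the exponent $\gamma$. With exact gradients, the error is $O(k^{-b})$ for every $b<\gamma$.

Time $k\ge1$ is divided into epochs $t=1,2,\dots$. Epoch $t$ consists of two intervals of $M_t=\lceil e^{\sqrt t}\rceil$ steps each. Agent $i$ travels towards a target $x_i(t)$ during the first interval and holds near it during the second. Let $\pi_i(t)$ be the average of
$$\sum_{j\in\mathcal N_i(k)}a_{ij}(k)\big(r_j(k)-r_i(k)\big)\tag{7}$$
over the second interval. Let $g_i(t)$ be a subgradient measured at the agent's own position at one instant of that interval. The targets are generated by
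$$\begin{aligned}x_i(t)&=P_{H_i}[s_i(t)+z_i(t)],\\ s_i(t+1)&=(1-\alpha_i(t))s_i(t)+\alpha_i(t)[x_i(t)-g_i(t)],\end{aligned}\tag{8}$$
$$z_i(t+1)=z_i(t)+\beta_t\pi_i(t),\tag{9}$$
where $s_i(1)=r_i^\circ$, $z_i(1)=0$ and $\beta_t=t^{-1/8}$. The stepsizes $\alpha_i(t)\in(0,1]$ may be nonuniform in the sense of [1]. We need only $\alpha_i(t)/\alpha_j(t)\to1$ and $ct^{-1/4}\le\alpha_i(t)\le Ct^{-1/4}$.

We now describe the motion and drop the index $i$. For $x\in H_i$ and a level $h=0,1,\dots$, put
$$x^{[h]}=x+2^{-h}(r^\circ-x),\quad\sigma_h=\frac{2^{-h}\rho}8,\quad\delta_h=\frac{\sigma_h}{16m},\quad N_h=\Big\lceil\frac{2^{2-h}D}{\omega(\delta_h)}\Big\rceil,$$
with $N_h=\infty$ if $\omega(\delta_h)=0$. The agent is *parked at* $(x,h)$ if $\|r-x^{[h]}\|\le2\sigma_h$.

A *leg* from $(x,h')$ to $(x',h'')$ is allowed when $|h'-h''|\le1$ and $\|x-x'\|\le2^{-h}D$, where $h=\min\{h',h''\}$ is the level of the leg. It starts at a position $r$ parked at $(x,h')$ and aims at a point $\xi\in B(x'^{[h'']},\sigma_{h''})$. Unless stated otherwise, $\xi=x'^{[h'']}$. The leg lasts any number $N\ge N_h$ of steps, which are given by Lemma 3 with $W=W(\delta_h)$ and $w=(\xi-r)/N$.

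In epoch $t$, the agent works at the largest level $\ell(t)$ such that
$$3\big(N_0+\dots+N_{\ell(t)}\big)\le M_t.\tag{10}$$
Until such a level exists, it waits by applying Lemma 3 with $W(\delta_0)$ and $w=0$. It is then parked at $(x,0)$ for every $x$.

Afterwards, suppose that it begins epoch $t$ parked at $(x,\ell)$, and let $x'=x_i(t)$. Let $h_0$ be the largest $h\le\ell$ with $\|x-x'\|\le2^{-h}D$. In the first interval, the agent follows the legs
$$(x,\ell)\to\dots\to(x,h_0)\to(x',h_0)\to\dots\to(x',\ell(t)).\tag{11}$$
Each has its minimal duration, except that the last is lengthened to fill the interval. The second interval is a single leg from $(x',\ell(t))$ to itself.

The delay in (2) causes no difficulty. At the last instant of an interval, the agent has all measurements of that interval and knows its next position, so it can choose the first velocity of the next interval.

## V. Stability Analysis

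The analysis has three parts. Lemma 5 shows that the motion is feasible and bounds its distance from the targets. Lemma 6 shows that the targets reach an optimal consensus under any vanishing perturbation. Lemma 7 shows that they inherit the rate of the perturbation. Theorem 1 then combines these facts.

Put $R_i(t)=2^{-\ell_i(t)}D_i$, which is nonincreasing in $t$.

**Lemma 5.** Under Assumption 1, the motion is well defined and satisfies (3). For large $t$,
$$\|r_i(k)-x_i(t)\|\le4R_i(t-1)+8\|x_i(t)-x_i(t-1)\|\tag{12}$$
throughout epoch $t$, and $\|r_i(k)-x_i(t)\|\le3R_i(t)$ after its first interval. Moreover:

(1) $\lim_tR_i(t)\le256m(D_i/\rho_i)\underline\delta_i$.

(2) If $\omega_i(\delta)\ge c\delta^{1+1/b}$ for small $\delta$, then $R_i(t)=O(e^{-b\sqrt t})$. This applies to every $b\in(0,\gamma_i)$.

**Proof:** Consider a leg of level $h$. Since $\sigma_h\le2^{-h}D/16$,
$$\|\xi-r\|\le3\cdot2^{-h}D+3\sigma_h<2^{2-h}D.$$
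Hence $\|w\|<\omega(\delta_h)$ and Lemma 3 applies. The agent stays within $2m\delta_h=\sigma_h/8$ of the segment $[r,\xi]$ and ends within $\sigma_h/8$ of $\xi$. In particular, it ends parked at $(x',h'')$.

By convexity, $B(x^{[h]},8\sigma_h)\subseteq H_i$ for all $x\in H_i$ and all $h$. The balls of radius $3\sigma_h$ about $r$ and $\xi$ therefore lie in $H_i$, and so does their convex hull. This proves (3) along the leg. The waiting motion stays in $B(r^\circ,\sigma_0/8)$ and also satisfies (3).

Both $r$ and $\xi$ are within $2^{1-h}D+2\sigma_h$ of $x'$, so the whole leg is within $3\cdot2^{-h}D$ of $x'$. This gives the bound after the first interval.

Each level occurs at most three times in (11), so (10) provides enough time. All these legs have level at least $h_0$, so they stay within $4\cdot2^{-h_0}D$ of $x_i(t)$. Either $h_0=\ell(t-1)$ or $2^{-h_0}D<2\|x_i(t)-x_i(t-1)\|$. This proves (12).

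For an agile agent, all $N_h$ are finite and $\ell(t)\to\infty$. Otherwise $\ell(t)$ settles at a level $\ell$ with $\omega(\delta_{\ell+1})=0$. Then $\delta_{\ell+1}\le\underline\delta$, which gives statement (1).

In statement (2), $N_h\le C2^{h/b}$. The maximality of $\ell(t)$ gives $M_t\le C2^{\ell(t)/b}$, so $R_i(t)=O(M_t^{-b})$. Finally, $b<\gamma_i$ means $1+1/b>q_i$, and (4) supplies the hypothesis. ∎

Both algorithms of this note lead, from some epoch on, to (8) together with
$$z(t+1)=z(t)-\beta_t[\bar L_tx(t)+d(t)].\tag{13}$$
The following conditions will hold for some sequence $\epsilon_t$ and some constant $c_0>0$.

- (a) The matrices $\bar L_t$ are bounded, have zero row and column sums, and satisfy $x^T\bar L_tx\ge c_0\|Jx\|^2$ for all $x$.
- (b) $\sum_iz_i(t)=\sum_id_i(t)=0$ and $\|d(t)\|\le\epsilon_t$.
- (c) $g_i(t)$ is within $\epsilon_t$ of a subgradient of $f_i$ at a point of $B(x_i(t),\epsilon_t)$.

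Write $y=s+z$, $p=P_H(\bar y)$, $S=\|Jx\|$ and $\alpha_t=\alpha_1(t)$. Note that $\bar y=\bar s$ and $\alpha_t/\beta_t\to0$. We omit the argument $t$, and a superscript $+$ denotes the value at $t+1$.

**Lemma 6.** Suppose that Assumption 1, (8), (13) and (a)–(c) hold with $\epsilon_t\to0$. Then $y$ is bounded and
$$x_i-p\to0,\qquad x_i^+-x_i\to0,\qquad\operatorname{dist}(p,X)\to0.$$

**Proof:** The vectors $x_i$ and $g_i$ are bounded. By (8), so are $s$ and $\bar y$. We first prove consensus, using
$$G=\sum_i\Phi_{H_i}(y_i)-n\Phi_H(\bar y).$$
Summing (1) with $\xi=p$ gives $G\ge\frac12\sum_i\|x_i-p\|^2$.

Let $B(x^\circ,\rho_0)\subseteq H$. Then $\Phi_{H_i}(y_i)\ge y_i^Tx^\circ+\rho_0\|y_i\|-C$. Since $\bar y$ is bounded,
$$\|y\|\le C(1+G).\tag{14}$$
As in [4], put $\hat x=(\rho_0\bar x+Sx^\circ)/(\rho_0+S)$. If $S>0$, this is a convex combination of $x_i$ and the point $x^\circ+\rho_0(\bar x-x_i)/S\in H$. If $S=0$, it equals $x_i$. Thus $\hat x\in H$ and $\|\hat x-x_i\|\le CS$. Using $\hat x$ in the maximum that defines $\Phi_H(\bar y)$, we get
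$$G\le\sum_i\Big[y_i^T(x_i-\hat x)-\tfrac12\|x_i\|^2+\tfrac12\|\hat x\|^2\Big]\le C(1+G)S.\tag{15}$$

Let $\Delta=y^+-y=-\beta_t(\bar L_tx+d)+O(\alpha_t)$. By Lemma 1 and (a),
$$G^+\le G+\sum_i(x_i-p)^T\Delta_i+\tfrac12\|\Delta\|^2\le G-\beta_t[c_0S^2-o(1)].$$
By (15), $S\ge cG/(1+G)$, so Lemma 4 gives $G\to0$. Hence $x_i-p\to0$, and $y$ is bounded by (14). Also $\|x^+-x\|\le\|\Delta\|\to0$.

We next prove optimality. Averaging (8) gives
$$\bar y^+=\bar y+\alpha_t[p-\bar y-\bar g+o(1)].$$
Let $\xi=P_X(\bar y)$ and $Q=\Phi_H(\bar y)-\Phi_X(\bar y)$. By (1),
$$Q=\tfrac12\|p-\xi\|^2+(\bar y-p)^T(p-\xi).$$
Condition (c) and $x_i-p\to0$ imply $\bar g^T(p-\xi)\ge f(p)-f(\xi)-o(1)$. Lemma 1 now yields
$$Q^+\le Q-\alpha_t[K-o(1)],\qquad K=(\bar y-p)^T(p-\xi)+[f(p)-f(\xi)].$$

Both $Q$ and $K$ are continuous functions of $\bar y$, and both terms of $K$ are nonnegative. If $K=0$, then $p\in X$. Since $X\subseteq H$, this forces $\xi=p$ and $Q=0$.

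Fix a closed ball containing all $\bar y(t)$. Let $\kappa(u)$ be the smaller of $1$ and the infimum of $K$ over the part of this ball where $Q\ge u$. By compactness, $\kappa(u)>0$ for $u>0$. Lemma 4 gives $Q\to0$, and hence $p-\xi\to0$. ∎

No relation between $\epsilon_t$ and the stepsizes was needed. This matters because $\epsilon_t$ depends on the least maneuverable agent, whose velocity set is unknown to the others.

**Lemma 7.** Suppose in addition that Assumption 3 holds and that $\epsilon_t=O(e^{-b\sqrt t})$ for some $b>0$. Then $\|x_i(t)-x^*\|=O(t^{1/8}e^{-b\sqrt t})$.

**Proof:** Let $g_i^*=\nabla f_i(x^*)$ and
$$\tilde x_i=x_i-x^*,\quad\tilde s_i=s_i-x^*+g_i^*,\quad\tilde g_i=\nabla f_i(x_i)-g_i^*,\quad\chi_i=y_i-x_i.$$
Put $\Gamma=\|\tilde x\|+\|\tilde s\|$. By Lemma 6, $\tilde x\to0$ and $\chi$ is bounded. From (b),
$$\sum_i(\chi_i+g_i^*)=\sum_i(\tilde s_i-\tilde x_i).\tag{16}$$

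We first compare $\chi$ with an optimal multiplier. The vector $\chi_i$ is normal to $H_i$ at $x_i$. By Slater's condition, $\chi_i=\sum_l\lambda_{il}\nabla F_{il}(x_i)$, where $\lambda_{il}\ge0$ vanishes unless $F_{il}(x_i)=0$. Convexity gives
$$\chi_i^T(x_i-x^s)\ge\sum_l\lambda_{il}|F_{il}(x^s)|,$$
so $\lambda$ is bounded. For large $t$, only constraints active at $x^*$ occur, and we restrict all sums to these. By (16),
$$\Big\|\sum_{i,l}\lambda_{il}\nabla F_{il}(x^*)+\sum_ig_i^*\Big\|\le C\Gamma.$$
The Karush–Kuhn–Tucker multipliers of (5) exist. By Lemma 2, there is $\lambda^*\ge0$ within $C\Gamma$ of $\lambda$ for which the left side is zero. The vectors $\chi_i^*=\sum_l\lambda^*_{il}\nabla F_{il}(x^*)$, which may depend on $t$, satisfy
$$\sum_i(\chi_i^*+g_i^*)=0,\qquad\tilde x_i^T\chi_i^*\le0,\qquad\|\chi-\chi^*\|\le C\Gamma.$$

By (16), the blocks of $\tilde x-\tilde s+\chi-\chi^*$ sum to zero. The inner product of this vector with $\tilde x$ therefore equals its inner product with $Jx$. It follows that
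$$\tilde x^T(\tilde x-\tilde s)\le-\chi^T\tilde x+CS\Gamma.\tag{17}$$
Replacing each $x_i$ by $\bar x$ changes $\tilde x^T\tilde g$ by at most $CS\|\tilde x\|$. Also, $n\|\bar x-x^*\|^2=\|\tilde x\|^2-S^2$ and $S\le\|\tilde x\|$. Strong convexity of $f$ thus gives
$$\tilde x^T\tilde g\ge c\|\tilde x\|^2-CS\Gamma.\tag{18}$$

Now consider
$$E=\sum_i\Big[\Phi_{H_i}(y_i)-y_i^Tx^*+\tfrac12\|x^*\|^2\Big]=\tfrac12\|\tilde x\|^2+\chi^T\tilde x,$$
where $\chi^T\tilde x\ge0$. By (8) and (c),
$$\tilde s^+=\tilde s+\alpha_t(\tilde x-\tilde g-\tilde s+\zeta),\qquad\|\zeta\|\le o(1)\Gamma+C\epsilon_t.\tag{19}$$
Lemma 1 gives $E^+\le E+\tilde x^T\Delta+\frac12\|\Delta\|^2$. Using (a), (b) and (17)–(19), we obtain, for some $c_1>0$,
$$\begin{aligned}E^+\le{}&E-c_0\beta_tS^2+\beta_tS\epsilon_t+\alpha_t\big[-c_1E+CS\Gamma+o(1)\Gamma^2+C\epsilon_t\Gamma\big]\\&+C\beta_t^2(S^2+\epsilon_t^2)+C\alpha_t^2(\Gamma^2+\epsilon_t^2).\end{aligned}$$
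The mixed terms satisfy
$$\begin{aligned}\beta_tS\epsilon_t&\le\tfrac{c_0}4\beta_tS^2+C\epsilon_t^2,\\ C\alpha_tS\Gamma&\le\tfrac{c_0}4\beta_tS^2+C'(\alpha_t^2/\beta_t)\Gamma^2,\\ \alpha_t\epsilon_t\Gamma&\le\epsilon_t^2+\alpha_t^2\Gamma^2.\end{aligned}$$
Since $\beta_t\to0$ and $\alpha_t/\beta_t\to0$, for large $t$ we have
$$E^+\le(1-c_1\alpha_t)E+o(\alpha_t)\Gamma^2+C\epsilon_t^2.$$
By (19) and convexity of the squared norm, there is $C_1>0$ such that
$$\|\tilde s^+\|^2\le(1-\alpha_t)\|\tilde s\|^2+C_1\alpha_tE+o(\alpha_t)\Gamma^2+C\epsilon_t^2.$$

Let $U=E+\frac{c_1}{2C_1}\|\tilde s\|^2$. Then $\Gamma^2\le CU$, and for large $t$,
$$U^+\le(1-ct^{-1/4})U+Ce^{-2b\sqrt t}.$$
For large $t$, we also have $e^{-2b(\sqrt{t+1}-\sqrt t)}\ge1-b/\sqrt t\ge1-\frac c2t^{-1/4}$. Induction gives $U\le C_2t^{1/4}e^{-2b\sqrt t}$ for a sufficiently large $C_2\ge2C/c$. Since $\|\tilde x\|^2\le2U$, the lemma follows. ∎

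**Theorem 1.** Suppose that Assumptions 1 and 2 hold, each $\mathcal G(k)$ is balanced, all agents are agile, and $\nu_i(k)\to0$ for all $i$. Then the algorithm of Section IV satisfies (3) and has the following properties.

(1) $r_i(k)-r_j(k)\to0$ and $\operatorname{dist}(r_i(k),X)\to0$ for all $i,j$.

(2) Suppose that Assumption 3 holds and that, for some $b>0$ and all $i$, $\|\nu_i(k)\|=O(k^{-b})$ and $\omega_i(\delta)\ge c\delta^{1+1/b}$ for small $\delta$. Then
$$\max_i\|r_i(k)-x^*\|=O\big(k^{-b}(\ln k)^{b+1/4}\big).$$
In particular, the algorithm gives every agent order $\min_j\gamma_j$.

**Proof:** Let $\bar L_t$ be the average of $L(k)$ over the second interval of epoch $t$. Let $d(t)$ be the average of $L(k)[r(k)-x(t)]$ over that interval. Then (9) is (13), and balance gives the zero sums in (a) and (b).

If $M_t\ge\eta$, the interval contains at least $M_t/(2\eta)$ disjoint windows of length $\eta$. On each window, balance and Assumption 2 give $\sum_kx^TL(k)x\ge c\|Jx\|^2$. Thus (a) holds. By Lemma 5, (b) and (c) hold with
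$$\epsilon_t=C\max_iR_i(t)+\max\{\|\nu_i(k)\|: 1\le i\le n,\ k\text{ in epoch }t\}\to0.$$
Statement (1) follows from Lemma 6 and (12).

For $k$ in epoch $t$,
$$e^{\sqrt t-1}\le k\le C\sqrt t\,e^{\sqrt t}.\tag{20}$$
Under the hypotheses of statement (2), Lemma 5 and (20) give $\epsilon_t=O(e^{-b\sqrt t})$. By Lemma 7 and (12), the position error in epoch $t$ is $O(t^{1/8}e^{-b\sqrt t})$. By (20), $\sqrt t\le1+\ln k$ and $e^{-\sqrt t}=O(k^{-1}\ln k)$, which gives the stated rate. The hypothesis on $\omega_i$ holds for every $b<\min_j\gamma_j$. ∎

**Remark 1.** Compared with Theorem 2 of [1], statement (1) needs neither a ball in $V_i$, nor $0\in V_i$, nor differentiability, nor a projection in the dynamics. The agents measure only (7) and need no identifiers. They do use a common step counter, which [1] does not require.

## VI. Optimality of the Convergence Order

We now show that $\gamma_i$ is a limit of the vehicle itself. An algorithm of higher order must commit to a position quickly. A late correction of the data can then move the minimizer in a direction in which small steps make too little progress.

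**Theorem 2.** Fix any velocity sets, graphs and initial states, and any regions whose intersection $H$ has an interior point. Fix an agent $i$ and a number $\gamma>\gamma_i$. No algorithm respecting (3) satisfies (6) for all $0<b'<b<\gamma$ and all problems
$$f_1(x)=\dots=f_n(x)=\tfrac12\|x-\theta\|^2,\qquad\theta\in H.$$
This holds even for centralized randomized algorithms that know all $V_j$ and $H_j$ and may request gradients anywhere.

**Proof:** Suppose that such an algorithm exists. Choose $b\in(\gamma_i,\gamma)$ and then $q\in(1+1/b,q_i)$. Choose $b_0\in(0,b)$ so close to $b$ that
$$b/b_0-b_0q<-b.\tag{21}$$
Call $\delta$ *bad* if $\omega_i(\delta)<\delta^q$. By (4), there are arbitrarily small bad numbers. For each of them there is a unit vector $e$ with $e^Tw\le\delta^q$ for all $w\in W_i(\delta)$.

We use errors of the form $\nu_j(k)=\theta-\theta(k)$. A gradient requested at $x$ at time $k$ is then reported as $x-\theta(k)$, so the algorithm depends only on the sequence $\theta(k)$.

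Let $\theta_1$ be an interior point of $H$ and let $k_0=-1$. We construct points $\theta_l$ and times $k_l$, and set $\theta(k)=\theta_l$ for $k_{l-1}<k\le k_l$.

Given the construction up to $\theta_l$, consider the auxiliary problem with minimizer $\theta_l$ in which $\theta(k)=\theta_l$ for all $k>k_{l-1}$. Its errors are eventually zero. Since $\gamma>b$, it has $\|r_i(k)-\theta_l\|=o(k^{-b})$ almost surely. We can therefore choose a bad $\delta^{(l)}$ so small that $k_l=\lceil(\delta^{(l)})^{-1/b_0}\rceil$ satisfies
$$\Pr\big\{\|r_i(k_l)-\theta_l\|>k_l^{-b}/4\big\}\le2^{-l}.\tag{22}$$
We also require $B(\theta_1,2k_1^{-b})\subseteq H$ if $l=1$, and $k_l^{-b}\le k_{l-1}^{-b}/5$ if $l>1$. With $e_l$ the unit vector associated with $\delta^{(l)}$, put $\theta_{l+1}=\theta_l+k_l^{-b}e_l$.

The points $\theta_l$ stay in $H$ and converge to some $\theta\in H$, with $\|\theta-\theta_{l+1}\|\le k_l^{-b}/4$. Consider the problem with this minimizer and the full sequence $\theta(k)$. Its errors are at most $\frac54k^{-b}$. By (6), almost surely,
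$$\|r_i(k)-\theta\|=o(k^{-b_0}).\tag{23}$$
Up to time $k_l$, its reports agree with those of the $l$th auxiliary problem, so (22) remains valid. By the Borel–Cantelli lemma, almost surely,
$$e_l^T[\theta-r_i(k_l)]\ge k_l^{-b}/2\quad\text{for all large }l.\tag{24}$$

For large $l$, (23) shows that every step after time $k_l$ has length at most $k_l^{-b_0}\le\delta^{(l)}$. Each such step advances by at most $(\delta^{(l)})^q=O(k_l^{-b_0q})$ in the direction $e_l$. Let $K_l=\lceil k_l^{b/b_0}\rceil$. By (21) and (23),
$$e_l^T[\theta-r_i(k_l)]\le\|\theta-r_i(K_l)\|+O(K_lk_l^{-b_0q})=o(k_l^{-b}).$$
This contradicts (24). ∎

Thus the team order $\min_j\gamma_j$ of Theorem 1 is optimal for every tuple of velocity sets to which that theorem applies.

## VII. Extension to Individual Orders and to Agents That Cannot Stop

In Theorem 1, the positioning error of one agent enters the measurements of the others. If that agent cannot stop, its error does not even vanish. This section removes the coupling.

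We assume that each agent knows $n$ and its own index, observes the labelled positions $r_j(k)$, $j\in\mathcal N_i(k)$, and has private random numbers. The graph sequence is fixed in advance but unknown to the agents. As in [1], a gradient may be evaluated away from the current position, and $g_i(t)$ is now taken at $x_i(t)$ during epoch $t$.

The recursion (8) and the first interval of each epoch are unchanged. Agent $i$ forms $\psi_i(t)$ by truncating each coordinate of $z_i(t)-\beta_tx_i(t)$ towards zero, to a multiple of $2^{-t}$ of modulus less than $2^t$. This vector takes $m(2t+1)$ bits.

The rest of epoch $t$ consists of $nm(2t+1)$ *rounds*, one for each bit of each $\psi_j(t)$. A round has $n$ *slots*, a slot has $n^2t$ *phases*, and a phase has two intervals of $M_t$ steps. Each agent holds a binary flag. At the start of a round, the owner of the bit sets its flag to that bit, and the others set theirs to $0$. The round proceeds as follows.

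1. In each phase, agent $i$ draws a sign. It is $+$ with probability $2/3$ if its flag is $1$, and with probability $1/3$ otherwise. With $\ell=\ell_i(t)$, the agent follows two legs from $(x_i(t),\ell)$ to itself, one per interval. Both aim at $x_i(t)^{[\ell]}\pm\sigma_\ell(1,0,\dots,0)^T$. An agent that is still waiting skips this step.
2. In the second interval of each phase, it records the first coordinate of each neighbor at the first instant when that neighbor is seen.
3. At the end of a slot, it considers every agent recorded in at least $t$ phases of that slot. It reads $1$ from such an agent if more than half of the records exceed the midpoint of their range, and $0$ otherwise. If it reads any $1$, it sets its own flag to $1$.

The flag at the end of the round is taken as the received bit. Using the received vectors, the agent replaces (9) by
$$z_i(t+1)=\psi_i(t)-\frac1n\sum_j\psi_j(t).\tag{25}$$
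The reading rule is invariant under shifts and scalings. The listener therefore needs to know neither the target nor the velocity set of the sender.

**Lemma 8.** Under Assumptions 1 and 2, almost surely all bits are received correctly in all sufficiently late epochs.

**Proof:** Let $t$ be so large that no agent is waiting and $M_t\ge\eta$. The second leg of a phase starts within $\sigma_\ell/8$ of its aim, so it stays within $\sigma_\ell/4$ of that aim.

Suppose that both signs occur among the phases in which a sender is recorded. The midpoint of the range is then within $\sigma_\ell/4$ of the first coordinate of the sender's point $x^{[\ell]}$. It therefore separates the records according to their signs.

Given the history up to the start of a slot, the sender's signs are independent, and the recorded phases are determined by the graphs. By Hoeffding's inequality [18], a reading differs from the sender's flag with probability at most $2(2/3)^t+e^{-t/18}$. An epoch contains $O(t)$ readings. By the Borel–Cantelli lemma, only finitely many readings are wrong.

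Consider a round without wrong readings. If the bit is $0$, no flag is raised. If it is $1$, let $A$ be the set of agents with raised flags at the start of a slot, and suppose that $A$ is not the whole team. By Assumption 2, some edge leaves $A$ during the second interval of each phase. There are $n^2t$ phases and fewer than $n^2$ edges, so one such edge occurs in at least $t$ phases. Hence $A$ grows, and after $n$ slots all flags are raised. ∎

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $\nu_i(k)\to0$ for all $i$. Then the algorithm of this section satisfies (3) and has the following properties.

(1) Almost surely, there are points $p_k$ with $\operatorname{dist}(p_k,X)\to0$ such that, for all $i$,
$$\limsup_{k\to\infty}\|r_i(k)-p_k\|\le2^{10}m\frac{D_i}{\rho_i}\underline\delta_i.$$
In particular, the agile agents reach an exact optimal consensus for the full objective (5).

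(2) It gives every agent $i$ order $\gamma_i$, whatever the velocity sets of the other agents are. By Theorem 2, none of these orders can be improved.

**Proof:** All additional intervals are legs from $(x_i(t),\ell_i(t))$ to itself, so Lemma 5 applies unchanged. Fix an outcome for which the conclusion of Lemma 8 holds.

For large $t$, (25) reads $z(t+1)=J\psi(t)$. Hence $\sum_iz_i(t+1)=0$ and $\|z(t+1)\|\le\|z(t)\|+C$. Thus $\|z(t)\|=O(t)$, and eventually the truncation changes each coordinate by at most $2^{-t}$.

It follows that (13) holds with $\bar L_t=J$, $\sum_id_i(t)=0$ and $\|d(t)\|=O(t^{1/8}2^{-t})$. Conditions (a)–(c) hold with
$$\epsilon_t=Ct^{1/8}2^{-t}+\max\{\|\nu_j(k)\|:1\le j\le n,\ k\text{ in epoch }t\}.$$
No $R_j(t)$ appears here. Statement (1) follows from Lemmas 5 and 6, with $p_k=p(t)$ for $k$ in epoch $t$.

For statement (2), let $0<b<\gamma_i$ and let the gradient errors be $O(k^{-b})$. Epoch $t$ has $O(t^2)$ intervals, so its instants satisfy $e^{\sqrt t-1}\le k\le Ct^3e^{\sqrt t}$. Hence $\epsilon_t=O(e^{-b\sqrt t})$. Lemma 7, together with Lemma 5 for agent $i$ alone, gives
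$$\|r_i(k)-x^*\|=O(t^{1/8}e^{-b\sqrt t})=O(k^{-b'})$$
for every $b'<b$. ∎

## VIII. Examples

The following examples are computed analytically, with $m=2$ and $T=1$.

*Star-shaped sets.* Let $V_i$ be star-shaped about the origin, with the origin interior to its convex hull. Scaling a finite positively spanning subset gives $\omega_i(\delta)\ge c\delta$, so $\gamma_i=\infty$. The same holds for every superset. This covers the sets of [1], the union of the coordinate axes, and a sailboat, modeled as a disc with a sector of angle less than $\pi$ removed. For the last two, the radial operator of [1] returns zero on an open set of directions.

*Tangential sets.* For $V_i=\{(v_1,v_2):|v_2|\le v_1^2\}$, the function $\omega_i(\delta)$ has order $\delta^2$, so $\gamma_i=1$. For the curve $V_i=\{(v,v^3):v\in\mathbb R\}$, the vertical direction gives $\omega_i(\delta)\le\delta^3$. The four points with $v=\pm\delta/2,\pm\delta/4$ give $\omega_i(\delta)\ge c\delta^3$. Hence $\gamma_i=1/2$.

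*Sparse gears.* Fix $q>1$, and let $n_1=1$, $n_{h+1}=\lceil qn_h\rceil$ and $d_h=2^{-n_h}$. Let $V_i$ consist of $0$ and all vectors $(\pm d_h,0)$ and $(0,\pm d_h)$. Then $\omega_i(\delta)=d_{h+1}/\sqrt2$ on $[d_{h+1},d_h)$, and $d_h^q/2\le d_{h+1}\le d_h^q$. Thus $q_i=q$, and every order in $(0,\infty)$ occurs.

For these sets the lower bound holds even if $x^*$ is known in advance. Let the first coordinate of $x^*-r_i^\circ$ be $2^{-j}/3$. Its distance from $d_h\mathbb Z$ is $d_h/3$ whenever $n_h\ge j$. The first coordinate of $r_i(k)-r_i^\circ$ is within $kd_{h+1}$ of $d_h\mathbb Z$. At $k=\lfloor d_h^{1-q}/6\rfloor$, the error is therefore at least $d_h/6\ge ck^{-1/(q-1)}$. For a team of such agents, Theorem 1 with $b=1/(q-1)$ matches this up to a power of $\ln k$.

*Constant speed.* For $V_i=\{v:\|v\|=\bar v\}$ with $\bar v\le\rho_i/256$, we have $\underline\delta_i=\bar v$ and $\gamma_i=0$. Consecutive positions are $\bar v$ apart, so every algorithm has $\limsup_k\|r_i(k)-x^*\|\ge\bar v/2$. Theorem 3 achieves an error proportional to $\bar v$, with a factor independent of $n$, the graphs and the objectives. With exact gradients, a sailboat in the same team still converges faster than every power of $k$.

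**Remark 2.** The robustness requirement in Definition 1 cannot be dropped for all sets. On the curve $\{(v,v^3)\}$, the three steps with parameters $v,-v/2,-v/2$ add up to $(0,3v^3/4)$. An interior minimizer that is known exactly can therefore be reached in finitely many steps. Theorem 2 shows that this advantage does not survive vanishing errors in the data.

## IX. Conclusions

The optimal robust convergence order of an agent with an arbitrary velocity set was shown to be $1/(q_i-1)$. It depends only on how thin the convex hull of that agent's small steps is. Distributed information, switching graphs, private position constraints and the velocity constraints of teammates do not lower it. The results are asymptotic, and they assume bounded regions, a common step counter and exact position measurements. Removing these assumptions and finding the analogous law for nonconvex acceleration sets remain open.

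## References

[1] P. Lin, W. Ren, C. Yang and W. Gui, "Distributed optimization with nonconvex velocity constraints, nonuniform position constraints and nonuniform stepsizes," IEEE Transactions on Automatic Control, vol. 64, no. 6, pp. 2575–2582, 2019.

[2] P. Lin, W. Ren and H. Gao, "Distributed velocity-constrained consensus of discrete-time multi-agent systems with nonconvex constraints, switching topologies, and delays," IEEE Transactions on Automatic Control, vol. 62, no. 11, pp. 5788–5794, 2017.

[3] P. Lin, J. Xu, W. Ren, C. Yang and W. Gui, "Angle-based analysis approach for distributed constrained optimization," IEEE Transactions on Automatic Control, vol. 66, pp. 5569–5576, 2021.

[4] A. Nedić, A. Ozdaglar and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," IEEE Transactions on Automatic Control, vol. 55, no. 4, pp. 922–938, 2010.

[5] J. Wang and N. Elia, "A control perspective for centralized and distributed convex optimization," in Proceedings of the IEEE Conference on Decision and Control, pp. 3800–3805, 2011.

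[6] S. S. Kia, J. Cortés and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," Automatica, vol. 55, pp. 254–264, 2015.

[7] X. Wang, S. Mou and B. D. O. Anderson, "Consensus-based distributed optimization enhanced by integral feedback," arXiv:2111.09346, 2021.

[8] W. Li, X. Zeng, S. Liang and Y. Hong, "Exponentially convergent algorithm design for constrained distributed optimization via non-smooth approach," arXiv:2001.00509, 2020.

[9] O. E. Akgün, A. K. Dayı, S. Gil and A. Nedić, "Projected push-pull for distributed constrained optimization over time-varying directed graphs," arXiv:2310.06223, 2023.

[10] R. Tijdeman, "The chairman assignment problem," Discrete Mathematics, vol. 32, pp. 323–330, 1980.

[11] A. Bernstein, N. J. Bouman and J.-Y. Le Boudec, "Real-time minimization of average error in the presence of uncertainty and convexification of feasible sets," arXiv:1612.07287, 2016.

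[12] S. M. Robinson, "Normal maps induced by linear transformations," Mathematics of Operations Research, vol. 17, no. 3, pp. 691–714, 1992.

[13] Y. Nesterov, "Primal-dual subgradient methods for convex problems," Mathematical Programming, vol. 120, pp. 221–259, 2009.

[14] Y. Dieudonné, S. Dolev, F. Petit and M. Segal, "Deaf, dumb, and chatting asynchronous robots," in Proceedings of the International Conference on Principles of Distributed Systems, 2009.

[15] A. Cornejo and F. Kuhn, "Deploying wireless networks with beeps," in Proceedings of the International Symposium on Distributed Computing, 2010.

[16] R. T. Rockafellar, Convex Analysis. Princeton University Press, 1970.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," Journal of Research of the National Bureau of Standards, vol. 49, pp. 263–265, 1952.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," Journal of the American Statistical Association, vol. 58, pp. 13–30, 1963.
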